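\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\Tr}{\mathrm{Tr}\,}
\newcommand{\rank}{\mathrm{rank}\,}
\newcommand{\ve}{\varepsilon}
\newcommand{\wt}{\widetilde}
\newcommand{\Ceff}{C_{\mathrm{eff}}}
\newcommand{\RNP}{R_{\mathrm{NP}}}
\newcommand{\RLi}{R_{\mathrm{Li}}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}

\title{\bf The smallest acceptance subspace\\ of an optimal quantum hypothesis test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A measurement that decides between $n$ copies of $\rho$ and $n$ copies of $\sigma$ accepts $\rho$ on some subspace. De Boer, Godet, Kastikainen and Keski-Vakkuri proposed the dimension of this subspace as a measure of complexity, and asked how large it is for an optimal measurement. We answer this for all non-commuting full-rank states in finite dimension. Every test that saturates the second-order quantum Stein's lemma up to $O(\log n)$ needs dimension at least $\exp[nS(\rho)+(1-o(1))\sqrt{\Ceff\, n\log n}]$, and this is attained. The constant $\Ceff$ is an explicit function of the capacity of entanglement, the relative entropy variance and one covariance. We also find the smallest dimension when the type I error may exceed the optimal one by a fixed, a subexponentially small or an exponentially small amount.

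We then compute the growth rate of the acceptance subspace for the Neyman--Pearson test and for Li's measurement. Both rates are strictly larger than $S(\rho)$. For two qubit states related by a generic rotation, Li's projector turns out to be a threshold test on the total spin and one of its components. At the parameters that were studied numerically, its subspace grows more slowly than that of the likelihood ratio test, contrary to what the data suggested.
\end{abstract}

\tableofcontents

\section{Introduction}

This paper has three aims: i) to determine how small the acceptance subspace of an optimal quantum hypothesis test can be, ii) to compute the size of this subspace for two standard optimal measurements, and iii) to apply the results to a qubit, where the measurement can be written down in closed form.

\medskip

Let us first recall where the question comes from. In asymmetric testing between $\rho^{\otimes n}$ and $\sigma^{\otimes n}$, the best achievable error is now known very accurately. Its exponent is the relative entropy \cite{HP,ON}. The next term involves the relative entropy variance \cite{Li,TH}, and a recently established logarithmic term fixes the error up to a constant factor \cite{CL,GW}. Less is known about what a measurement must look like in order to reach this error.

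De Boer, Godet, Kastikainen and Keski-Vakkuri \cite{BGKK} studied the optimal measurement of Li \cite{Li} in qubits, fermion chains and conformal field theories. To quantify its complexity without reference to an algorithm, they introduced the \emph{minimum acceptance dimension}, the smaller of the dimensions of the acceptance subspace and its complement. They posed the problem of computing or estimating it. For a qubit they related the projector to a Gram matrix built from Krawtchouk polynomials. Their numerical data for $n\le14$, which they presented as tentative, indicated faster growth than for the suboptimal likelihood ratio test.

Some earlier results bear on this problem. The leading Stein exponent can be reached with subspaces of dimension $e^{nS(\rho)+o(n)}$ \cite{BS}. Any subspace that accepts $\rho^{\otimes n}$ with fixed probability obeys the data compression bound, which is $e^{nS(\rho)+O(\sqrt n)}$ \cite{DL}. A bound on the trace of a test can also be viewed as a second alternative hypothesis, the maximally mixed state. Classically, testing against several alternatives leads to multivariate normal laws \cite{CEK}. For quantum states, even the leading exponent against two alternatives can be worse than against either one \cite{MSW}, so the classical answer cannot be taken for granted. We are not aware of earlier work on the dimension needed for optimality beyond leading order.

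\medskip

Our results are as follows. They hold for full-rank states on $\mathbb C^d$ that are not thermal states of a common Hamiltonian, and in particular for all non-commuting full-rank states. After a review in section \ref{sec:review}, we show in section \ref{sec:min} that the smallest dimension of a measurement that is optimal in the sense of \cite{BGKK} is given by
\begin{equation}\label{headline}
\log\dim = nS(\rho)+(1+o(1))\sqrt{\Ceff\,n\log n}\,,
\end{equation}
where $\Ceff>0$ is defined in \eqref{Ceff}. Optimal testing thus costs more than data compression by a term that is larger than $\sqrt n$. We deduce this from a trade-off between the dimension and the excess type I error. The main tool is a dimension-free bound on the cost of truncating the Neyman--Pearson test. Section \ref{sec:exp} extends the trade-off to exponentially small excess and to exact optimality, where it is governed by sandwiched traces.

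In section \ref{sec:Li} we compute the growth rate of Li's subspace. It depends on the eigenvectors only through the relative entropy and through which minors of the overlap matrix vanish. Section \ref{sec:ex} treats examples. For the qubit of \cite{BGKK}, with rotation angle $\theta$, Li's measurement has a larger rate than the likelihood ratio test exactly when $\sin^2\theta<1/3$. We close with a discussion. One counting argument is placed in the appendix.

\section{Review of optimal measurements}\label{sec:review}

\subsection{Asymmetric testing}

Let $\rho,\sigma$ be full-rank states on $\mathbb C^d$. Their modular Hamiltonians are $\wt K=-\log\rho$ and $K=-\log\sigma$, and $\Delta K=K-\wt K$. \emph{Throughout the paper we assume that $1$, $K$ and $\wt K$ are linearly independent.} This fails only if both states have the form $e^{-\beta H}/Z$ with the same $H$ and real $\beta$. We write
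\begin{equation}
\begin{gathered}
S=S(\rho)=\langle\wt K\rangle_\rho,\qquad D=S(\rho\Vert\sigma)=\langle\Delta K\rangle_\rho,\\
C=\langle\wt K^2\rangle_\rho-S^2,\qquad V=\langle\Delta K^2\rangle_\rho-D^2,\qquad \Gamma=\langle\wt K\Delta K\rangle_\rho-SD .
\end{gathered}
\end{equation}
Here $C$ is the capacity of entanglement and $V$ is the relative entropy variance.

Put $\rho_n=\rho^{\otimes n}$ and $\sigma_n=\sigma^{\otimes n}$. A test is an operator $0\le A\le1$, with errors $\alpha(A)=\Tr\rho_n(1-A)$ and $\beta(A)=\Tr\sigma_nA$. Let $\beta_n^*(\ve)$ be the least $\beta(A)$ subject to $\alpha(A)\le\ve$. By \cite[Theorem 2.1]{GW}, which refines \cite{Li,TH,CL},
\begin{equation}\label{stein}
-\log\beta_n^*(\ve)=nD+\sqrt{nV}\,\Phi^{-1}(\ve)+\tfrac12\log n+O(1),
\end{equation}
uniformly for $\ve$ in compact subsets of $(0,1)$. Here $\Phi$ is the standard normal distribution function.\footnote{A uniform $O(\log n)$ remainder suffices everywhere except in the last assertion of Theorem \ref{thm:opt}.} As in \cite{BGKK}, a sequence of tests is \emph{optimal} at level $\ve$ if, for large $n$,
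\begin{equation}\label{optimal}
\alpha(A_n)\le\ve,\qquad -\log\beta(A_n)\ge nD+\sqrt{nV}\,\Phi^{-1}(\ve)-O(\log n).
\end{equation}
The minimum acceptance dimension of a test is $\dim^<(A)=\min\{\rank A,\ \rank(1-A)\}$. For projectors this is the definition of \cite{BGKK}.

\subsection{Modular energies as random variables}

Let $P_x$ project on the eigenspace of $\rho_n$ with eigenvalue $e^{-x}$, and $Q_y$ on that of $\sigma_n$ with eigenvalue $e^{-y}$. We write $P_I=\sum_{x\in I}P_x$, and similarly $P_{\le x}$ and $Q_{\ge y}$. The Nussbaum--Szko\l a distribution \cite{NS} is
\begin{equation}
\Pr[X_n=x,\ Y_n=y]=e^{-x}\,\Tr P_xQ_y,\qquad Z_n=Y_n-X_n .
\end{equation}
The pair $(X_n,Z_n)$ is a sum of $n$ bounded i.i.d.\ vectors with mean $(S,D)$ and covariance matrix $\Sigma=\left(\begin{smallmatrix}C&\Gamma\\ \Gamma&V\end{smallmatrix}\right)$. The variance of $aX_1+bZ_1$ equals the variance of $a\wt K+b\Delta K$ in $\rho$, so $\Sigma$ is positive definite.

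We use two classical facts. First, the probability that $(X_n,Z_n)$ lies in a quadrant differs from its Gaussian approximation by $O(n^{-1/2})$, uniformly in the quadrant \cite{Bentkus}. Second, if $\sqrt n\ll w_n\ll n$, then $(X_n-nS,Z_n-nD)/w_n$ obeys a large deviation principle with speed $w_n^2/n$ and rate function $J(\xi)=\frac12\xi^{\sf T}\Sigma^{-1}\xi$ \cite[Theorem 3.7.1]{DZ}. Such moderate deviations were applied to tests of unrestricted rank in \cite{CTT,CH}.

\subsection{Li's measurement}

For a threshold $z=n\mathcal E$, Li's acceptance subspace $\cH_Q$ is the range of
\begin{equation}\label{Tz}
T_z=\sum_{y-x\ge z}Q_yP_x .
\end{equation}
The spanning vectors $|\xi(\wt{\bf E})\rangle$ of \cite{BGKK} are the images under $T_z$ of the eigenvectors of $\rho_n$. Li's argument \cite{Li} still works when some of them are left out.

\begin{lemma}\label{lem:Li}
The projector $A$ on the range of $T_zP_{\le x}$ satisfies
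\begin{equation}
\rank A\le e^x,\qquad \beta(A)\le e^{-z},\qquad 1-\alpha(A)\ge\Pr[X_n\le x,\ Z_n\ge z].
\end{equation}
\end{lemma}

\begin{proof}
List the eigenvectors $u_i$ of $\rho_n$ with eigenvalues $\lambda_i\ge e^{-x}$ in order of increasing $\lambda_i$. There are at most $e^x$ of them. The vector $\xi_i=T_zu_i$ is the projection of $u_i$ on the spectral subspace where $\sigma_n\le e^{-z}\lambda_i$. These subspaces increase with $i$, so the $i$th Gram--Schmidt vector lies in the $i$th subspace. Hence $\beta(A)\le\sum_ie^{-z}\lambda_i\le e^{-z}$. Finally $\langle u_i|A|u_i\rangle\ge|\langle u_i|\xi_i\rangle|^2/\|\xi_i\|^2=\|\xi_i\|^2$ when $\xi_i\ne0$, and $\sum_i\lambda_i\|\xi_i\|^2$ is the stated probability.
\end{proof}

\subsection{The Neyman--Pearson test}

By the quantum Neyman--Pearson lemma \cite{Helstrom}, for every $\ve\in(0,1)$ there are a number $L=L_n>0$ and a test $A^*$ with
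\begin{equation}
H_n=\rho_n-L\sigma_n,\qquad {\bf 1}\{H_n>0\}\le A^*\le{\bf 1}\{H_n\ge0\},\qquad \alpha(A^*)=\ve,\quad \beta(A^*)=\beta_n^*(\ve).
\end{equation}
The test $A^*$ maximizes $\Tr H_nA$. Comparing it with $A=0$ gives $L\beta_n^*(\ve)\le1$. Comparing it with the best test at level $\ve/2$ gives $L\beta_n^*(\ve/2)\ge\ve/2$. Therefore
\begin{equation}\label{Ln}
\log L_n=nD+O(\sqrt n),
\end{equation}
uniformly for $\ve$ in compact subsets of $(0,1)$.

\section{The minimum acceptance dimension}\label{sec:min}

We ask what rank is needed to match the best type II error when the type I error may exceed $\ve$ by $\eta$:
\begin{equation}
M_n(\ve,\eta)=\min\{\rank A\ :\ 0\le A\le1,\ \ \beta(A)\le\beta_n^*(\ve),\ \ \alpha(A)\le\ve+\eta\}.
\end{equation}
The answer involves the effective capacity
\begin{equation}\label{Ceff}
\Ceff=\begin{cases}C&\text{if }\Gamma\ge0,\\ C-\Gamma^2/V&\text{if }\Gamma<0,\end{cases}
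\end{equation}
which is positive because $\Sigma$ is positive definite.

\begin{theorem}\label{thm:trade}
Let $\ve\in(0,1)$.

\noindent{\rm(a)} Let $G_1,G_2$ be standard normal variables, jointly Gaussian with correlation $\Gamma/\sqrt{CV}$. For fixed $\eta\in(0,1-\ve)$, define $x_*$ by $\Pr[G_1>x_*,\ G_2>\Phi^{-1}(\ve)]=\eta$. Then
\begin{equation}
\log M_n(\ve,\eta)=nS+\sqrt{nC}\,x_*+O(\log n).
\end{equation}
{\rm(b)} If $\ve_n\to\ve$, $\eta_n\to0$ and $\log(1/\eta_n)=o(n)$, then
\begin{equation}
\log M_n(\ve_n,\eta_n)=nS+(1+o(1))\sqrt{2\Ceff\,n\log(1/\eta_n)}\,.
\end{equation}
\end{theorem}

Our main result follows from part (b).

\begin{theorem}\label{thm:opt}
Every sequence of tests that is optimal at level $\ve\in(0,1)$ satisfies
\begin{equation}\label{mainbound}
\log\dim\nolimits^<(A_n)\ \ge\ nS+(1-o(1))\sqrt{\Ceff\,n\log n}\,.
\end{equation}
There is an optimal sequence of projectors with $\log\rank A_n=nS+(1+o(1))\sqrt{\Ceff\,n\log n}$. The same rank suffices for tests with $\alpha(A_n)\le\ve$ and $\beta(A_n)=O(\beta_n^*(\ve))$.
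\end{theorem}

In part (b), $\eta_n$ can be far smaller than the $O(n^{-1/2})$ accuracy to which \eqref{stein} locates the optimal type I error. We therefore compare tests directly with $A^*$, without evaluating its errors.

\subsection{One-shot bounds}

The first ingredient is a smoothed version of the cutoff in \eqref{Tz}. We write $\|\cdot\|_2$ for the Hilbert--Schmidt norm.

\begin{lemma}\label{lem:split}
For every real $z$ we can write $\rho_n^{1/2}=N_z+W_z$ so that $N_zN_z^\dagger\le e^z\sigma_n$ and, for every set $I$,
\begin{equation}
\|W_zP_I\|_2^2\le\Pr[X_n\in I,\ Z_n>z].
\end{equation}
\end{lemma}

\begin{proof}
Set $N_z=\sum_{x,y}e^{-x/2}\min\{1,e^{z+x-y}\}\,Q_yP_x$. The standard Fourier representation of $e^{-|t|/2}$ gives
\begin{equation}
e^{-z/2}\sigma_n^{-1/2}N_z=\sum_{x,y}e^{-|y-x-z|/2}\,Q_yP_x=\int_{\mathbb R}\frac{2\,d\omega}{\pi(1+4\omega^2)}\ e^{-i\omega z}\sigma_n^{-i\omega}\rho_n^{i\omega}.
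\end{equation}
This is an average of unitaries, so its norm is at most one. That is the first claim. In $W_z$ the coefficient of $Q_yP_x$ lies in $[0,e^{-x/2}]$ and vanishes unless $y-x>z$. The operators $Q_yP_x$ are Hilbert--Schmidt orthogonal with squared norms $\Tr P_xQ_y$, which gives the second claim.
\end{proof}

Next we truncate $A^*$. Given a subspace $\cG$, let $\Pi$ project on $(A^*)^{1/2}\cG$, and put
\begin{equation}
A_\cG=(A^*)^{1/2}\,\Pi\,(A^*)^{1/2},\qquad B=A^*-A_\cG .
\end{equation}
Then $0\le A_\cG\le A^*$ and $\rank A_\cG\le\dim\cG$. Consequently
\begin{equation}\label{trunc}
M_n(\ve,\eta)\le\dim\cG\qquad\text{whenever}\quad \eta\ge\Tr\rho_nB .
\end{equation}
The discarded part satisfies
\begin{equation}\label{Bprops}
0\le B\le1,\qquad B\,\cG=0,\qquad L\,\Tr\sigma_nB\le\Tr\rho_nB .
\end{equation}
The last inequality holds because $B$ is supported in the spectral subspace $H_n\ge0$.

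\begin{lemma}\label{lem:upper}
If $\eta\ge4\Pr[X_n>x,\ Z_n>\log(L/4)]$, then $M_n(\ve,\eta)\le e^x$.
\end{lemma}

\begin{proof}
Take $e^z=L/4$ and let $\cG$ be the range of $W_zP_{\le x}$. Its dimension is at most $e^x$, and $B^{1/2}W_zP_{\le x}=0$. By Lemma \ref{lem:split} and \eqref{Bprops},
\begin{equation}
\sqrt{\Tr\rho_nB}=\|B^{1/2}\rho_n^{1/2}\|_2\le\sqrt{\tfrac L4\Tr\sigma_nB}+\|W_zP_{>x}\|_2\le\tfrac12\sqrt{\Tr\rho_nB}+\|W_zP_{>x}\|_2 .
\end{equation}
So $\Tr\rho_nB\le4\|W_zP_{>x}\|_2^2\le\eta$, and \eqref{trunc} applies.
\end{proof}

For the converse direction, let $h_1\ge h_2\ge\cdots$ be the eigenvalues of $H_n$ and let $h_k^+=\max\{h_k,0\}$.

\begin{lemma}\label{lem:lower}
Let $0\le\eta\le1-\ve$ and $M=M_n(\ve,\eta)$. For all real $x,y,z$ and $x_1\le x_2$,
\begin{align}
\sqrt{1-\ve-\eta}&\le\sqrt{\Pr[X_n\le x,\ Z_n>z]}+\sqrt{e^z\beta_n^*(\ve)}+\sqrt{Me^{-x}},\label{low1}\\
\eta&\ge\sum_{k>M}h_k^+,\label{low2}\\
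\eta&\ge\Pr[x_1\le X_n\le x_2,\ Y_n\ge y]-Me^{-x_1}-Le^{x_2-y}.\label{low3}
\end{align}
\end{lemma}

\begin{proof}
Let $A$ attain the minimum that defines $M$. For \eqref{low1}, multiply
\[
\rho_n^{1/2}=W_zP_{\le x}+N_zP_{\le x}+\rho_n^{1/2}P_{>x}
\]
by $A^{1/2}$ on the left. Then use the triangle inequality, Lemma \ref{lem:split} and $\Tr A\le M$.

For \eqref{low2}, Ky Fan's maximum principle gives
\[
1-\ve-\eta\le\Tr H_nA+L\beta(A)\le\sum_{k\le M}h_k^++L\beta_n^*(\ve).
\]
Subtract this from $1-\ve=\Tr\rho_nA^*=\sum_kh_k^++L\beta_n^*(\ve)$.

For \eqref{low3}, let $t_1\ge t_2\ge\cdots$ be the nonzero eigenvalues of $\Theta=Q_{\ge y}\,\rho_nP_{[x_1,x_2]}\,Q_{\ge y}$. There are at most $e^{x_2}$ of them, each is at most $e^{-x_1}$, and their sum is the probability in \eqref{low3}. The compression of $H_n$ to the range of $Q_{\ge y}$ is at least $\Theta-Le^{-y}$. By interlacing, $h_k\ge t_k-Le^{-y}$. Now sum over $M<k\le\rank\Theta$ and use \eqref{low2}.
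\end{proof}

\subsection{The trade-off between dimension and error}

\begin{proof}[Proof of Theorem \ref{thm:trade}]
(a) Put $z_n=-\log\beta_n^*(\ve)$ and $g(x)=\Pr[G_1\le x,\ G_2>\Phi^{-1}(\ve)]$. The function $g$ has a positive continuous derivative, and $g(x_*)=1-\ve-\eta$. If $z=z_n+O(\log n)$, then \eqref{stein} and the Gaussian approximation give, uniformly in $x$,
\begin{equation}\label{BE}
\Pr[X_n\le nS+\sqrt{nC}\,x,\ Z_n>z]=g(x)+O(n^{-1/2}\log n).
\end{equation}
For the upper bound, apply Lemma \ref{lem:Li} with $z=z_n$ and cutoff $nS+\sqrt{nC}x_*+c\log n$. For a large constant $c$, \eqref{BE} shows that the type I error is at most $\ve+\eta$.

For the lower bound, apply \eqref{low1} with $z=z_n-\log n$ and $x=\log M+\log n$. The probability there is then at least $1-\ve-\eta-4n^{-1/2}$. By \eqref{BE}, this forces $\log M\ge nS+\sqrt{nC}x_*-O(\log n)$.

\smallskip
(b) Put $w=\sqrt{n\log(1/\eta_n)}$. Then $\sqrt n\ll w\ll n$ and $w\gg\log(1/\eta_n)$, and the speed of the moderate deviation principle is $\log(1/\eta_n)$. For $x>0$, the function $\zeta\mapsto J(x,\zeta)$ is smallest at $\zeta=x\Gamma/C$. Its minimum over $\zeta\ge0$ lies there if $\Gamma\ge0$, and at $\zeta=0$ otherwise. In both cases
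\begin{equation}\label{Jmin}
\min_{\zeta\ge0}J(x,\zeta)=\frac{x^2}{2\Ceff}.
\end{equation}

Let $x>\sqrt{2\Ceff}$. For small $\delta>0$ the infimum of $J$ on $\{\xi_1\ge x,\ \xi_2\ge-\delta\}$ exceeds one. Hence, for every sequence $z_n=nD+O(\sqrt n)$,
\begin{equation}\label{mdp}
\Pr[X_n>nS+xw,\ Z_n\ge z_n]=o(\eta_n).
\end{equation}
By \eqref{Ln} and Lemma \ref{lem:upper}, $\log M_n\le nS+xw$ for large $n$.

Now let $0<x<\sqrt{2\Ceff}$, and apply \eqref{low3} with
\[
x_1=nS+xw,\qquad x_2=x_1+\delta w,\qquad y=nD+x_1+2\delta w .
\]
After rescaling, the event in \eqref{low3} contains the open set $\{x<\xi_1<x+\delta,\ \xi_1+\xi_2>x+2\delta\}$. This set contains $(x+\delta/2,\zeta+2\delta)$ for every $\zeta\ge0$. By \eqref{Jmin}, the infimum of $J$ on it is less than one for small $\delta$. So the probability in \eqref{low3}, divided by $\eta_n$, tends to infinity.

The last term of \eqref{low3} is $e^{-\delta w+O(\sqrt n)}=o(\eta_n)$. It follows that $Me^{-x_1}\ge\eta_n$ for large $n$, that is, $\log M_n\ge nS+xw-o(w)$. Letting $x$ approach $\sqrt{2\Ceff}$ from both sides completes the proof.
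\end{proof}

\subsection{Lower bound for optimal measurements}

\begin{proof}[Proof of Theorem \ref{thm:opt}]
Let $A_n$ be optimal, and put $\eta_n=c\,n^{-1/2}\log n$. For a large constant $c$, \eqref{stein} and \eqref{optimal} give $\beta(A_n)\le\beta_n^*(\ve-\eta_n)$. Thus $\rank A_n\ge M_n(\ve-\eta_n,\eta_n)$. Since $2\log(1/\eta_n)\sim\log n$, Theorem \ref{thm:trade}(b) gives \eqref{mainbound} for $\rank A_n$.

We next show that $M'=\rank(1-A_n)$ is exponentially larger than $e^{nS}$. The test equals the identity on a subspace of codimension $M'$. So $\beta(A_n)$ is at least the sum of all but the $M'$ largest eigenvalues of $\sigma_n$.

At $\tau=\rho$, the gradients of $S(\tau)$ and $S(\tau\Vert\sigma)$ are $\wt K$ and $\Delta K$, up to multiples of the identity. By our standing assumption there is a state $\tau$ with $S(\tau)>S$ and $S(\tau\Vert\sigma)<D$. Dephasing preserves both inequalities, so we may take $\tau$ diagonal in an eigenbasis of $\sigma$. A type class approximating $\tau$ labels $e^{nS(\tau)+o(n)}$ equal eigenvalues of $\sigma_n$, with sum $e^{-nS(\tau\Vert\sigma)+o(n)}$. This sum is exponentially larger than $\beta(A_n)$. Hence $M'$ exceeds half the size of the class, and \eqref{mainbound} is proved.

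For the projectors, apply Lemma \ref{lem:Li} with
\begin{equation}\label{construction}
z=nD+\sqrt{nV}\,\Phi^{-1}(\ve)-c,\qquad x=nS+(1+\delta)\sqrt{\Ceff\,n\log n}\,.
\end{equation}
The type I error is at most $\Pr[Z_n<z]+\Pr[X_n>x,\ Z_n\ge z]$. For a large constant $c$, the first term is at most $\ve-n^{-1/2}$. The second is $o(n^{-1/2})$, by \eqref{mdp} with $\eta_n=n^{-1/2}$. The sequence is therefore optimal. Since $c$ does not depend on $\delta$, we may let $\delta$ tend to zero slowly.

For the last assertion, use Theorem \ref{thm:trade}(b) with $\eta_n=n^{-1/2}$ and $\ve_n=\ve-\eta_n$. By \eqref{stein}, $\beta_n^*(\ve_n)=O(\beta_n^*(\ve))$.
\end{proof}

In the language of \cite{BGKK}, the construction \eqref{construction} keeps only those vectors $|\xi(\wt{\bf E})\rangle$ whose average modular energy is at most $S+(1+\delta)\sqrt{\Ceff\log n/n}$.

\section{Exponential accuracy}\label{sec:exp}

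When $\eta$ is exponentially small, the growth rate itself changes. For $a,b\ge0$ define
\begin{equation}
\psi(a,b)=\log\Tr\big(\sigma^{-t/2}\rho\,\sigma^{-t/2}\big)^{a+b},\qquad t=\frac a{a+b},
\end{equation}
with $\psi(0,0)=\log d$. Sandwiched traces arise from pinching in strong converse problems \cite{MO}, and they appear with geometric means of commuting alternatives in \cite{BV}. Here they count the positive eigenvalues of $H_n$.

\begin{theorem}\label{thm:exp}
For $\ve\in(0,1)$ and $\gamma>0$,
\begin{align}
\lim_{n\to\infty}\frac1n\log M_n(\ve,e^{-\gamma n})&=R(\gamma):=\inf_{a\ge0,\ 0\le b<1}\frac{\psi(a,b)-aD+b\gamma}{1-b},\label{Rgamma}\\
\lim_{n\to\infty}\frac1n\log M_n(\ve,0)&=\RNP:=\inf_{a\ge0}\,[\psi(a,0)-aD].\label{RNP}
\end{align}
The rank of the Neyman--Pearson test also grows at rate $\RNP$, and $\RNP>S$.
\end{theorem}

The proof needs three standard ingredients.

\paragraph{Counting types.} Let $\mathsf H$ denote the Shannon entropy. For ${\bf z}\in\mathbb R^d$ with $\max_kz_k>D$, put
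\begin{equation}\label{calR}
\cR({\bf z})=\max\{\mathsf H(\tau):\tau\cdot{\bf z}\ge D\}=\min_{a\ge0}\Big[\log\sum_ke^{az_k}-aD\Big],
\end{equation}
where $\tau$ runs over probability vectors. The number of strings $k_1\cdots k_n$ with $\sum_iz_{k_i}\ge nD+o(n)$ is $e^{n\cR({\bf z})+o(n)}$.

\paragraph{Araki's inequality.} For positive definite matrices $X,Y$, the vector of logarithms of the eigenvalues of $(X^{r/2}Y^rX^{r/2})^{1/r}$ increases with $r>0$ in the majorization order \cite{Araki}. Comparing $r\to0$ with $r=1$ gives $e^{\psi(a,b)}\ge\Tr e^{a\Delta K-b\wt K}$. By the Gibbs variational principle, every state $\tau$ then satisfies
\begin{equation}\label{gibbs}
\psi(a,b)\ge S(\tau)+a\langle\Delta K\rangle_\tau-b\langle\wt K\rangle_\tau .
\end{equation}

\paragraph{Pinching.} The operator $\sigma_n$ has $v_n\le(n+1)^d$ distinct eigenvalues, and $\hat\rho_n=\sum_yQ_y\rho_nQ_y$ satisfies $\rho_n\le v_n\hat\rho_n$ \cite{Hayashi}. Let $e_i$ be a common eigenbasis of $\hat\rho_n$ and $\sigma_n$, with eigenvalues $p_i$ and $q_i$. Then
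\begin{equation}\label{pinch}
v_n^{-(a+b)}e^{n\psi(a,b)}\le\sum_ip_i^{a+b}q_i^{-a}\le v_n\,e^{n\psi(a,b)} .
\end{equation}
Indeed, the sum is the trace of the power $a+b$ of the pinching of $\sigma_n^{-t/2}\rho_n\sigma_n^{-t/2}$. The pinching inequality gives the lower bound. Interlacing, applied to each of the $v_n$ blocks, gives the upper bound.

\medskip

The following estimate is proved in Appendix \ref{app}.

\begin{lemma}\label{lem:count}
Let $F(E,u)=\inf_{a,b\ge0}[\psi(a,b)-aE+bu]$. For fixed $u\ge S$, at least $e^{nF(D,u)-o(n)}$ eigenvalues of $H_n$ are greater than or equal to $e^{-nu}$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:exp}]
Write $\phi(a,b)=\psi(a,b)-aD$.

\emph{Upper bound in \eqref{Rgamma}.} Fix $a\ge0$, $0\le b<1$ and $u>(\phi+\gamma)/(1-b)$. Among the indices with $p_i\ge Lq_i/(2v_n)$, let $I_1$ contain those with $p_i\ge e^{-nu}$ and $I_2$ the others. Truncate $A^*$ using $\cG=\mathrm{span}\{e_i:i\in I_1\}$. By \eqref{Bprops},
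\[
\Tr\rho_nB\le v_n\sum_{i\notin I_1}p_i\langle e_i|B|e_i\rangle\le\frac L2\Tr\sigma_nB+v_n\sum_{i\in I_2}p_i\le\frac12\Tr\rho_nB+v_n\sum_{i\in I_2}p_i .
\]
On $I_1\cup I_2$ we have $(2v_np_i/Lq_i)^a\ge1$. So \eqref{pinch} and \eqref{Ln} give
\[
\Tr\rho_nB\le2v_n\sum_{i\in I_2}p_i\le e^{n[\phi-(1-b)u]+o(n)},\qquad |I_1|\le e^{n[\phi+bu]+o(n)} .
\]
The first quantity is below $e^{-\gamma n}$ for large $n$. Apply \eqref{trunc} and let $u$ decrease to $(\phi+\gamma)/(1-b)$. The resulting rate is $(\phi+b\gamma)/(1-b)$.

\emph{Lower bound in \eqref{Rgamma}.} Let $R_0$ be the lower limit of $\frac1n\log M_n(\ve,e^{-\gamma n})$. Since $M_n$ is non-increasing in $\eta$, Theorem \ref{thm:trade} gives $R_0\ge S$. Put $u=R_0+\gamma$. If $F(D,u)>R_0$, then Lemma \ref{lem:count} and \eqref{low2} give $e^{-\gamma n}\ge e^{n[F(D,u)-u]-o(n)}$ along a subsequence, which is false. Therefore
\begin{equation}\label{infneg}
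\inf_{a,b\ge0}\,[\phi(a,b)+b\gamma-(1-b)R_0]\le0 .
\end{equation}
Taking $\tau=\rho$ in \eqref{gibbs} gives $\phi\ge(1-b)S$. The bracket is thus at least $\gamma+(b-1)(R_0-S+\gamma)$, which is at least $\gamma/2$ for all $b\ge b_0$ and some $b_0<1$. So \eqref{infneg} holds with $b$ restricted to $[0,b_0]$. Dividing by $1-b$ gives $R(\gamma)\le R_0$.

\emph{Exact optimality.} By \eqref{low2},
\[
\#\{k:h_k>0\}\le M_n(\ve,0)\le\rank A^*\le\#\{k:h_k\ge0\}.
\]
The operator $H_n$ is congruent to $(\sigma^{-1/2}\rho\sigma^{-1/2})^{\otimes n}-L$, so the two have the same inertia. Let ${\bf z}^{(1)}$ list the logarithms of the eigenvalues of $\sigma^{-1/2}\rho\sigma^{-1/2}$. Operator monotonicity of the logarithm gives $\Delta K\le\max_kz_k^{(1)}$, and $V>0$ then implies $\max_kz^{(1)}_k>D$. Counting types gives the rate $\cR({\bf z}^{(1)})=\RNP$.

Finally, by our standing assumption there is a state $\tau$ near $\rho$ with $\langle\Delta K\rangle_\tau=D$ and $S(\tau)>S$. Then \eqref{gibbs} gives $\RNP\ge S(\tau)>S$.
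\end{proof}

\section{The dimension of Li's subspace}\label{sec:Li}

We now turn to the subspace considered in \cite{BGKK}. Let $|E_j\rangle$ and $|\wt E_i\rangle$ be eigenbases of $K$ and $\wt K$ on one copy. Define ${\bf z}^{(\infty)}\in\mathbb R^d$ by
\begin{equation}\label{minors}
z_1^{(\infty)}+\dots+z_k^{(\infty)}=\max\Big\{\sum_{j\in J}E_j-\sum_{i\in I}\wt E_i\ :\ |I|=|J|=k,\ \ \det\big(\langle E_j|\wt E_i\rangle\big)_{j\in J,\,i\in I}\ne0\Big\}.
\end{equation}
If no minor vanishes, $z_k^{(\infty)}$ is the $k$th largest eigenvalue of $K$ minus the $k$th smallest eigenvalue of $\wt K$. Expressions of this kind occur in the reciprocal Lie--Trotter formula of Audenaert and Hiai \cite{AH}, whose eigenvalue statement we rederive in the proof.

\begin{theorem}\label{thm:Li}
For any thresholds $\mathcal E_n\to D$,
\begin{equation}
\lim_{n\to\infty}\frac1n\log\dim\cH_Q=\RLi:=\cR({\bf z}^{(\infty)}).
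\end{equation}
Moreover $S<\RNP\le\RLi$. The second inequality is strict if $[\rho,\sigma]\ne0$ and $\RNP<\log d$.
\end{theorem}

We use Schur--Weyl duality, $(\mathbb C^d)^{\otimes n}=\bigoplus_\lambda\mathcal V_\lambda\otimes\mathcal S_\lambda$, where $\lambda$ runs over partitions of $n$ into at most $d$ parts \cite{HayashiBook}. The number of partitions and the dimensions of the $\mathcal V_\lambda$ are polynomial in $n$, while $\dim\mathcal S_\lambda=e^{n\mathsf H(\lambda/n)+O(\log n)}$. If $g$ has eigenvalues $g_1\ge\dots\ge g_d>0$, its character on $\mathcal V_\lambda$ obeys
\begin{equation}\label{char}
\prod_kg_k^{\lambda_k}\le\chi_\lambda(g)\le\dim\mathcal V_\lambda\,\prod_kg_k^{\lambda_k}.
\end{equation}

\begin{proof}
The projectors $P_x$ and $Q_y$ commute with permutations, so in each block they act on $\mathcal V_\lambda$ alone. Let $m_\lambda$ be the largest $y-x$ for which $Q_yP_x\ne0$ on $\mathcal V_\lambda$. Since $Q_yT_zP_x=Q_yP_x$ for $y-x\ge z$, the block of $T_z$ is nonzero exactly when $m_\lambda\ge z$. Up to a polynomial factor, therefore,
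\begin{equation}\label{ranksum}
\dim\cH_Q=\rank T_{n\mathcal E_n}\quad\text{equals}\quad\sum_{\lambda\,:\,m_\lambda\ge n\mathcal E_n}\dim\mathcal S_\lambda .
\end{equation}

To find $m_\lambda$, note that
\[
\chi_\lambda(\sigma^{-r}\rho^r)=\sum_{x,y}e^{r(y-x)}\big\|Q_yP_x|_{\mathcal V_\lambda}\big\|_2^2 .
\]
All terms are nonnegative, so $m_\lambda=\lim_{r\to\infty}\frac1r\log\chi_\lambda(\sigma^{-r}\rho^r)$. Write the eigenvalues of $\sigma^{-r}\rho^r$, in decreasing order, as $e^{rz_k^{(r)}}$. By \eqref{char}, $m_\lambda=\lim_{r\to\infty}\lambda\cdot{\bf z}^{(r)}$.

For the $k$th exterior power, $m_\lambda$ is the right side of \eqref{minors}. Hence ${\bf z}^{(r)}\to{\bf z}^{(\infty)}$, and $m_\lambda=\lambda\cdot{\bf z}^{(\infty)}$ for every $\lambda$. The number $z_1^{(\infty)}$ is the largest value of $Z_1$, so it exceeds $D$. Since ${\bf z}^{(\infty)}$ is decreasing, the maximum in \eqref{calR} may be restricted to decreasing $\tau$. The sum \eqref{ranksum} thus grows at rate $\cR({\bf z}^{(\infty)})$.

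Araki's inequality gives ${\bf z}^{(1)}\prec{\bf z}^{(2)}\prec{\bf z}^{(\infty)}$, so $\RNP\le\RLi$ by \eqref{calR}. If the states do not commute, then
\[
\Tr\sigma^{-2}\rho^2-\Tr(\sigma^{-1}\rho)^2=\tfrac12\|[\sigma^{-1},\rho]\|_2^2>0 .
\]
So ${\bf z}^{(1)}\ne{\bf z}^{(2)}$, and hence ${\bf z}^{(1)}\ne{\bf z}^{(\infty)}$. By strict convexity, $\sum_ke^{az_k^{(1)}}<\sum_ke^{az_k^{(\infty)}}$ for every $a>0$. If the minimum defining $\RLi$ is attained at some $a>0$, this gives $\RNP<\RLi$. Otherwise $\RLi=\log d$.
\end{proof}

When $\RLi<\log d$, the acceptance subspace is eventually smaller than its complement. In that case $\RLi$ is also the growth rate of the minimum acceptance dimension.

\section{Examples}\label{sec:ex}

\subsection{Measurements of a qubit}

The example of \cite[section 5.2]{BGKK} is
\begin{equation}
\sigma=\begin{pmatrix}1-p&0\\0&p\end{pmatrix},\qquad \rho=U\sigma U^\dagger,\qquad U=\begin{pmatrix}\cos\theta&\sin\theta\\-\sin\theta&\cos\theta\end{pmatrix},
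\end{equation}
where we take $0<p<\frac12$ and $0<\theta<\frac\pi2$. Put $\Delta=\log\frac{1-p}p$ and $\mu=(1-2p)\sin^2\theta$, so that $D=\mu\Delta$. Li's condition says that the Hamming weight in the eigenbasis of $\sigma$ exceeds the weight in the eigenbasis of $\rho$ by at least $s=\lceil n\mathcal E/\Delta\rceil$. We assume $1\le s\le n$.

Let $j$ be the total spin of the $n$ qubits, and let $m$ be the Hamming weight minus $n/2$. Let $\cH_s$ be the sum of their joint eigenspaces with $j+m\ge s$.

\begin{theorem}\label{thm:qubit}
{\rm(a)} We have $\cH_Q\subseteq\cH_s$. For given $n$ and $s$, equality holds for all but finitely many $\theta$. If $\tan^2\theta$ is transcendental, equality holds for all $n$ and $s$.

\noindent{\rm(b)} For every $\theta$, the projector on $\cH_s$ has type II error at most $e^{-n\mathcal E}$, and its type I error is at most that of Li's measurement.

\noindent{\rm(c)} The dimension is
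\begin{equation}\label{dimHs}
\dim\cH_s=\sum_{i\le(n-s)/2}\binom ni+\sum_{i<(n-s)/2}\binom ni .
\end{equation}
For every $\theta$, if $\mathcal E_n\to D$, then $\dim\cH_Q/\dim\cH_s\to1$.
\end{theorem}

\begin{proof}
(a) In a block of spin $j=N/2$, label the basis by $k=j+m\in\{0,\dots,N\}$, and let $U_{lk}$ be the matrix of $U^{\otimes n}$. The part of $\cH_Q$ in this block is spanned by
\[
\xi_k=\sum_{l\ge k+s}U_{lk}|l\rangle,\qquad 0\le k\le N-s .
\]
This is a square triangular system in $\mathrm{span}\{|l\rangle:l\ge s\}$. It spans that space exactly when all the entries $U_{k+s,k}$ are nonzero.

Up to a nonzero factor, $U_{k+s,k}$ is the coefficient of $\zeta^{k+s}$ in $(\cos\theta-\zeta\sin\theta)^{N-k}(\sin\theta+\zeta\cos\theta)^k$. It is therefore a nonzero multiple of
\begin{equation}\label{kraw}
\sum_{l\ge0}(-\tan^2\theta)^l\binom kl\binom{N-k}{s+l}.
\end{equation}
This is a polynomial in $\tan^2\theta$ with integer coefficients and nonzero constant term, which proves (a).

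(b) The statement about type I error follows from the inclusion. By (a), $\cH_s$ is Li's subspace for the same $\sigma$, the same threshold and some rotation angle. Lemma \ref{lem:Li} then bounds its type II error.

(c) The spin with $N=n-2i$ has multiplicity $\binom ni-\binom n{i-1}$, and each copy contributes $\max\{N+1-s,0\}$ dimensions. Summation by parts gives \eqref{dimHs}.

Now let $s/n\to\mu\in(0,1)$ and put $i_0=\lfloor(n-s)/2\rfloor$, so that $\dim\cH_s\ge\binom n{i_0}$. There is $c<1$ with $\binom n{i-1}\le c\binom ni$ for all $i\le i_0$ and large $n$. For fixed $b$, the blocks with $i\le i_0-b$ thus make up a fraction at most $\sum_{l\ge b}(2l+2)c^l$ of $\cH_s$.

In the remaining blocks $N-s\le2b$. The sum \eqref{kraw} then has boundedly many terms, and each term with $l\ge1$ is $O(1/s)$ times the term with $l=0$. So it does not vanish for large $n$, and $\cH_Q$ agrees with $\cH_s$ in these blocks. Letting $b\to\infty$ finishes the proof.
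\end{proof}

For generic $\theta$, then, no Gram matrix has to be inverted: one measures $j$ and $m$, and accepts if $j+m\ge s$. Measuring these two observables to attain Stein's exponent is due to Hayashi \cite{Hayashi}. Theorem \ref{thm:qubit} shows that Li's construction produces a test of this form.

\paragraph{Comparison with the likelihood ratio test.} Let $\mathsf h$ be the binary entropy. By \eqref{dimHs}, or by Theorem \ref{thm:Li} with ${\bf z}^{(\infty)}=(\Delta,-\Delta)$,
\begin{equation}
\RLi=\mathsf h\Big(\frac{1-\mu}2\Big)<\log2 .
\end{equation}
The likelihood ratio test at level $\ve$ accepts the strings of weight at least $n(p+\mu)+o(n)$, since $\langle1|\rho|1\rangle=p+\mu$. Its minimum acceptance dimension grows at rate $R_{\rm LRT}=\mathsf h(p+\mu)$. The two arguments of $\mathsf h$ lie at distances $(\frac12-p)\sin^2\theta$ and $(\frac12-p)|1-2\sin^2\theta|$ from $\frac12$. Hence, for every $p$,
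\begin{equation}
\RLi>R_{\rm LRT}\quad\Longleftrightarrow\quad\sin^2\theta<\tfrac13 .
\end{equation}

For the Neyman--Pearson test, ${\bf z}^{(1)}=(\kappa,-\kappa)$ with $\cosh\kappa=\cos^2\theta+\sin^2\theta\cosh\Delta$. This gives $\RNP=\mathsf h(\frac12-\frac D{2\kappa})$. At the values $\theta=\pi/3$ and $p=0.015$ used in \cite{BGKK}, the rates in nats are as follows.
\begin{center}
\begin{tabular}{cccc}
smallest optimal test & Neyman--Pearson test & Li's measurement & likelihood ratio test\\ \hline
$0.078$ & $0.347$ & $0.398$ & $0.570$
\end{tabular}
\end{center}
The last two are in the opposite order to the one suggested by the data for $n\le14$.

The covariances are $C=p(1-p)\Delta^2$, $V=(\sin^2\theta-\mu^2)\Delta^2$ and $\Gamma=-2C\sin^2\theta$. Since $\Gamma<0$, the constant in Theorem \ref{thm:opt} is
\begin{equation}
\Ceff=\frac{C\cos^2\theta}{1-(1-2p)^2\sin^2\theta}.
\end{equation}

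\subsection{Free fermions}

For a subsystem of $\ell$ sites in a hopping model, $\sigma=e^{-c^\dagger Ac}/Z$ and $\rho=e^{-c^\dagger\wt Ac}/\wt Z$. In this subsection $A$ and $\wt A$ denote the $\ell\times\ell$ one-particle modular Hamiltonians, as in \cite{BGKK}. Our assumption holds whenever $[A,\wt A]\ne0$. With $f=(1+e^{\wt A})^{-1}$ and $\Delta A=A-\wt A$, Wick's theorem gives
\begin{equation}
C=\Tr\wt A^2f(1-f),\qquad \Gamma=\Tr\Delta A\,\wt Af(1-f),\qquad V=\Tr\Delta A\,f\,\Delta A\,(1-f).
\end{equation}
Second quantization is multiplicative, so
\begin{equation}
\psi(a,b)=a\log Z-(a+b)\log\wt Z+\log\det\Big[1+\big(e^{tA/2}e^{-\wt A}e^{tA/2}\big)^{a+b}\Big].
\end{equation}
All the quantities in Theorems \ref{thm:trade}--\ref{thm:exp} can thus be computed from $\ell\times\ell$ matrices, without any overlaps of many-body eigenstates.

\section{Discussion}

The dimension that a test needs depends strongly on how close to optimal it must be. Its logarithm exceeds $nS(\rho)$ by at most order $\sqrt n$ for a fixed excess error, by order $\sqrt{n\log n}$ for optimality in the sense of \eqref{optimal}, and by order $n$ for exact optimality. Li's measurement pays a price of order $n$, although all but an exponentially small fraction of its subspace can be removed without losing optimality.

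The qubit also shows a limitation of the dimension as a measure of complexity. The likelihood ratio test can be done one copy at a time, yet it can have the largest subspace of the four tests compared above. Our bounds concern the size of the subspace, and they do not bound the number of gates.

Several questions remain. Theorems \ref{thm:exp} and \ref{thm:Li} concern the acceptance subspace, and we have not computed the corresponding rates for its complement. At exceptional angles, the exact dimension of $\cH_Q$ for finite $n$ depends on the zeros of the Krawtchouk sums \eqref{kraw}, and we have obtained only its asymptotics. Finally, $S(\rho)$ and $C$ diverge in quantum field theory as the cutoff is removed. The bounds of Lemmas \ref{lem:split}--\ref{lem:lower} contain no factor of the Hilbert space dimension, so they may be useful when the cutoff and $n$ are varied together.

\appendix

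\section{Counting the positive eigenvalues}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:count}]
The function $F$ is concave and at most $\log d$. It is non-increasing in $E$ and non-decreasing in $u$. By \eqref{gibbs}, $F(\langle\Delta K\rangle_\tau,\langle\wt K\rangle_\tau)\ge0$ for every state $\tau$. These points cover a neighborhood of $(D,S)$, because $\rho$ has full rank and $1,\Delta K,\wt K$ are linearly independent. So $F$ is finite, and hence continuous, near $(D,u)$.

Fix a small $\delta>0$, and a block size $m$ with $\log v_m\le m\delta$. Let $e_i,p_i,q_i$ be the pinched basis and eigenvalues for $m$ copies. Consider probability vectors $\tau$ on the indices $i$ such that
\begin{equation}\label{constraints}
\sum_i\tau_i\log\frac{p_i}{q_i}\ge m(D+\delta),\qquad \sum_i\tau_i\log p_i\ge-m(u-\delta).
\end{equation}
By the minimax theorem on the compact simplex, the largest $\mathsf H(\tau)$ under these constraints is
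\[
\inf_{a,b\ge0}\Big[\log\sum_ip_i^{a+b}q_i^{-a}-am(D+\delta)+bm(u-\delta)\Big],
\]
with value $-\infty$ if there is no such $\tau$. By \eqref{pinch}, this is at least $mF(D+2\delta,u-2\delta)$, which is finite. Fix a maximizer $\tau$.

Write $n=km+r$ with $0\le r<m$. Choose types of length $k$ that converge to $\tau$. Such a type contains $e^{k\mathsf H(\tau)-o(k)}$ strings $i_1\cdots i_k$. Each $e_i$ lies in one of the $v_m$ eigenspaces of $\sigma_m$. Keep only the strings with the most frequent sequence of eigenspaces, which form a fraction at least $v_m^{-k}$. Let $\mathcal W$ be the span of the corresponding vectors $e_{i_1}\otimes\dots\otimes e_{i_k}\otimes\chi_r$, where $\chi_r$ is a fixed unit vector on the last $r$ copies. Then
\begin{equation}\label{dimW}
\log\dim\mathcal W\ge n\,[F(D+2\delta,u-2\delta)-\delta]-o(n).
\end{equation}

If $e_i$ and $e_{i'}$ lie in the same eigenspace of $\sigma_m$, then $\langle e_i|\rho_m|e_{i'}\rangle=p_i\delta_{ii'}$. So the compression of $H_n$ itself to $\mathcal W$ is diagonal, with entries
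\[
\langle\chi_r|\rho_r|\chi_r\rangle\prod_lp_{i_l}-L\,\langle\chi_r|\sigma_r|\chi_r\rangle\prod_lq_{i_l}.
\]
By \eqref{constraints} and \eqref{Ln}, the first term is at least $e^{-n(u-\delta)-o(n)}$, and the ratio of the second to the first is at most $e^{-n\delta+o(n)}$. Every entry is therefore at least $e^{-nu}$ for large $n$. By interlacing, $H_n$ has at least $\dim\mathcal W$ eigenvalues that are at least $e^{-nu}$. Letting $\delta\to0$ in \eqref{dimW} proves the lemma.
\end{proof}

\end{document}
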